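# Sign Changes and the Learning Rates of Least-Square Regression with ℓ¹-Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of ℓ¹-regularized kernel regression depends on the regularization parameter $\lambda$, for individual regression functions. Take a Gaussian kernel of fixed width, inputs with a positive smooth density on a convex body, bounded outputs, and any nonzero regression function $f_\rho=L_K^2g$. Let $\lambda$ be small but above a fixed negative power of the sample size $m$. With high probability, and up to an additive term $m^{\epsilon-1}$, the squared error is $\lambda^{1+o(1)}$ if $L_Kg$ changes sign and $\lambda^{4/3+o(1)}$ if it does not. For $\lambda=m^{-1/2}$ the learning exponent is therefore exactly $1/2$ or exactly $2/3$, however regular $g$ may be.

We also treat all smooth universal kernels, with $f_\rho=L_Ku$ and $u$ smooth without zeros of infinite order. The exponents of $\lambda$ are then $1$ and $2/(2-r)$, where $r$ measures the regularity of the constant function relative to $L_K$. In this generality the lower bound holds along a sequence of sample sizes.

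## 1 Introduction

This paper is about lower bounds for least-square regression with ℓ¹-regularizer. We fix a smooth kernel and a regression function, and find the exponent with which the error depends on the regularization parameter.

Let $X\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ terms of an independent sequence with law $\rho$.

A function is called *smooth* if it has a $C^\infty$ extension to the whole Euclidean space. Given a smooth symmetric kernel $K$ on $X\times X$, not necessarily positive semi-definite, put $K_x=K(\cdot,x)$ and $L_Kg=\int K_x\,g(x)\,d\rho_X(x)$. The algorithm is

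$$f_{\mathbf z,\lambda}=\sum_{j=1}^m\alpha_jK_{x_j},\qquad \alpha\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^m\alpha_jK(x_i,x_j)-y_i\Big)^2+\lambda\sum_{j=1}^m|\alpha_j|\Big\}.\tag{1.1}$$

Our statements hold for every minimizer. We use the usual assumption on the marginal.

**Definition 1.** *A finite positive measure $\nu$ on $X$ satisfies condition $L_\tau$ if, for some $c>0$, every ball with center in $X$ and radius $h\in(0,1]$ has measure at least $ch^\tau$.*

Learning rates for (1.1) with $f_\rho$ in the range of $L_K^2$ were obtained in [2, 3] and improved in [1]. For smooth kernels under condition $L_\tau$, Theorem 1 of [1] gives

$$\|f_{\mathbf z,\lambda}-f_\rho\|_2^2=O(m^{\epsilon-1/2})\qquad\text{with }\lambda=m^{\epsilon/2-1/2}.$$

Later work [4, 5, 6] brought the exponent arbitrarily close to $1$, using smaller $\lambda$ and in some cases a truncated estimator.

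These are upper bounds, and the error decompositions behind them contain the value of the penalty, which is at least of order $\lambda$. In contrast, kernel ridge regression has squared bias $O(\lambda^2)$ for the same regression functions, and so does (1.1) when the kernel has finite rank. One might suspect that the order $\lambda$ is an artifact, and that the estimator of [1] already converges at a rate close to $1/m$. For the Gaussian kernel we show that this fails for every nonzero function in the range of $L_K^2$.

**Theorem 1.** *Let $K(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ with $\sigma>0$ fixed, and let $\rho_X$ have a positive smooth density on $X$. Suppose $f_\rho=L_K^2g\neq0$ with $g\in L^2_{\rho_X}$. Set*

$$\gamma=\begin{cases}1&\text{if }L_Kg\text{ takes both signs on }X,\\ 4/3&\text{otherwise.}\end{cases}$$

*For $0<\epsilon<1$ and $a\ge1$ there are $\lambda_0>0$ and $m_0$ such that, for $m\ge m_0$, with confidence $1-m^{-2}$,*

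$$\lambda^{\gamma+\epsilon}-m^{\epsilon-1}\ \le\ \|f_{\mathbf z,\lambda}-f_\rho\|_2^2\ \le\ \lambda^{\gamma-\epsilon}+m^{\epsilon-1}\qquad\text{for all }m^{-a}\le\lambda\le\lambda_0.\tag{1.2}$$

For $\lambda=m^{-\vartheta}$ with $\vartheta>0$, this has the following almost sure consequences.

| | $L_Kg$ changes sign | $L_Kg$ keeps one sign |
|---|---|---|
| Squared error for $\vartheta=1/2$ | $m^{-1/2+o(1)}$ | $m^{-2/3+o(1)}$ |
| Squared error is at most $m^{-1+o(1)}$ | if and only if $\vartheta\ge1$ | if and only if $\vartheta\ge3/4$ |

So the exponent $1/2$ of [1] cannot be passed with the parameters used there. No stronger source condition helps, since all but at most one member of an orthonormal eigenbasis of $L_K$ change sign. Because (1.2) is uniform in $\lambda$, it also covers data-driven parameters in the stated range. It gives no lower bound once $\lambda^\gamma$ falls below $1/m$.

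The closest lower bounds that we know concern other designs or other penalties. Dalalyan, Hebiri and Lederer [7] construct, for each sample size, a design on which the Lasso has error at least of order $m^{-1/2}$ for any tuning. Lecué and Shang [8] give matching bounds for individual signals when the covariates are independent Gaussians. Li, Zhang and Lin [9] prove saturation for kernel ridge regression. These results do not cover the nearly collinear dictionary in (1.1).

## 2 Main Result

For a signed measure $\mu$ on $X$, let $\|\mu\|$ be its total variation and put $K\mu=\int K_x\,d\mu(x)$.

**Definition 2.** *The kernel is universal if $K\mu=0$ on $X$ implies $\mu=0$. The regression function is admissible if $f_\rho=L_Ku$, where $u$ is smooth and has no zero of infinite order in $X$.*

For a real analytic kernel, every nonzero function in the range of $L_K^2$ is admissible. Let $\mathbf 1$ be the constant function. With $|L_K|^0=I$, define

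$$r=\sup\{r'\in[0,1]:\mathbf 1\in\operatorname{Range}|L_K|^{r'}\},\qquad \gamma=\begin{cases}1&\text{if }u\text{ takes both signs},\\[1mm] \dfrac2{2-r}&\text{otherwise.}\end{cases}\tag{2.1}$$

**Theorem 2.** *Suppose that $\rho_X$ satisfies condition $L_\tau$ for some $\tau>0$, that $K$ is smooth, symmetric and universal, and that $f_\rho$ is admissible. With $\gamma$ given by (2.1), the upper bound in (1.2) holds with the same quantifiers as in Theorem 1. Moreover, if $\lambda=m^{-\vartheta}$ with $0<\vartheta<1/\gamma$, then almost surely*

$$\limsup_{m\to\infty}\frac{\log\|f_{\mathbf z,\lambda}-f_\rho\|_2^2}{\log m}=-\gamma\vartheta.\tag{2.2}$$

Thus the exponent depends on $f_\rho$ only through whether $u$ changes sign. Remark 1 will show that the upper limit in (2.2) need not be a limit, and Remark 2 that every $\gamma\in[1,2]$ occurs.

The hypotheses of Theorem 2 are in force from now on. Replacing $y$ by $-y$ if necessary, we assume that either $u$ changes sign or $u\ge0$. We take $0<\lambda\le1$. Constants $C,c>0$ may depend on $X,K,\rho$ and on fixed parameters such as $\epsilon$ and $a$, but not on $m$, $\lambda$ or $\mathbf z$. Uniform and $C^s$ norms are taken on $X$. For each $s$,

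$$\|K\mu\|_{C^s}\le C_s\|\mu\|,\qquad \|L_Kw\|_{C^s}\le C_s\|w\|_2.\tag{2.3}$$

To obtain lower bounds we decompose the function $f_{\mathbf z,\lambda}-f_\rho$ itself. Put

$$J(\mu)=\|K\mu-f_\rho\|_2^2+\lambda\|\mu\|,\qquad A=\int|u|\,d\rho_X.$$

For a compact set $S\subset X$, let $\mu^S$ minimize $J$ among measures on $S$. It exists by weak* compactness. Set

$$f^S=K\mu^S,\qquad w^S=\frac2\lambda(f_\rho-f^S),\qquad \eta^S=L_Kw^S.$$

Comparison with $\mu=0$ gives $\|f^S-f_\rho\|_2\le M$ and $\|\mu^S\|\le M^2/\lambda$. The function $\eta^S$ is the dual certificate familiar from regularization over measures [10], and the following relations are standard.

**Proposition 1.** *We have $|\eta^S|\le1$ on $S$ and $\int\eta^Sd\mu^S=\|\mu^S\|$. For every measure $\mu$ on $S$,*

$$J(\mu)-J(\mu^S)\ge\|K\mu-f^S\|_2^2.\tag{2.4}$$

*Furthermore,*

$$\lambda A-J(\mu^S)=\|f^S-f_\rho\|_2^2+\lambda\int(|u|-u\eta^S)\,d\rho_X.\tag{2.5}$$

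*Proof.* The first two claims follow by perturbing $\mu^S$ in the directions $\pm\delta_x$, $x\in S$, and $\pm\mu^S$. Expanding the square gives

$$J(\mu)-J(\mu^S)=\|K\mu-f^S\|_2^2+\lambda\Big(\|\mu\|-\int\eta^Sd\mu\Big),$$

which implies (2.4). Finally, $\lambda\|\mu^S\|=\lambda\langle w^S,f^S\rangle=\lambda\int u\eta^Sd\rho_X-2\|f^S-f_\rho\|_2^2$, which is (2.5). □

For $S=X$ we write $\mu_\lambda,f_\lambda,w_\lambda,\eta_\lambda$. Define the squared bias and the defect by

$$\mathcal B(\lambda)=\|f_\lambda-f_\rho\|_2^2,\qquad \Delta(\lambda)=\lambda A-J(\mu_\lambda).$$

By (2.5) and the definition of $J$,

$$\Delta(\lambda)=\mathcal B(\lambda)+\lambda\int(|u|-u\eta_\lambda)\,d\rho_X=\lambda(A-\|\mu_\lambda\|)-\mathcal B(\lambda).\tag{2.6}$$

The integrand is nonnegative. Hence $\mathcal B(\lambda)\le\Delta(\lambda)\le A\lambda$ and $\|\mu_\lambda\|\le A$. The measure $\nu_\lambda=u\rho_X-\mu_\lambda$ satisfies

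$$\|\nu_\lambda\|\le2A,\qquad \|K\nu_\lambda\|_2=\sqrt{\mathcal B(\lambda)}=\tfrac\lambda2\|w_\lambda\|_2.\tag{2.7}$$

With $\mathbf x=\{x_1,\dots,x_m\}$, our error decomposition is

$$f_{\mathbf z,\lambda}-f_\rho=(f_{\mathbf z,\lambda}-f^{\mathbf x})+(f^{\mathbf x}-f_\lambda)+(f_\lambda-f_\rho).$$

The first two terms play the roles of the sample error and the hypothesis error in [1]. We bound them in Section 3. The last term is studied in Sections 4 and 5.

## 3 Estimates for the Sample and Hypothesis Errors

We need an interpolation inequality of Gagliardo–Nirenberg type and two facts about $u$. Their proofs are in the appendix.

**Lemma 1.** *Let $\nu$ satisfy condition $L_\kappa$ for some $\kappa>0$. Given $\epsilon,p>0$, there are $s$ and $C$ such that, for all smooth $f$ and all $T\ge1$,*

$$\|f\|_{C^n}\le C\big(T^\epsilon\|f\|_{L^1(\nu)}+T^{-p}\|f\|_{C^s}\big).$$

In each application, (2.3) bounds $\|f\|_{C^s}$ by $C_s$ times a power of $T$ that does not depend on $s$. The last term can then be made $O(T^{-2})$.

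**Lemma 2.** *(i) The measure $|u|\rho_X$ satisfies condition $L_\kappa$ for some $\kappa$.*

*(ii) If $u$ changes sign, there are an interior point $x_0$ of $X$ and smooth local coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$ centered at $x_0$ in which $u=t^kv(t,\xi)$, with $k$ odd and $v$ smooth and positive.*

These lemmas relate the defect to the certificate.

**Lemma 3.** *Let $\epsilon>0$.*

*(i) If $u$ changes sign, then $\Delta(\lambda)\ge c\lambda^{1+\epsilon}$.*

*(ii) If $u\ge0$, then $\|1-\eta_\lambda\|_\infty\le C\big(\lambda^{-1-\epsilon}\Delta(\lambda)+\lambda^2\big)$.*

*Proof.* By (2.3), $\|\eta_\lambda\|_{C^s}\le C_s/\lambda$. Part (ii) follows from (2.6) and Lemma 1 with $\nu=u\rho_X$ and $T=1/\lambda$.

For (i), put $\delta=\epsilon/(k+\tau)$. Since $|\eta_\lambda|\le1$, Lemma 1 gives $\|\eta_\lambda\|_{C^1}\le C\lambda^{-\delta}$. Suppose $\eta_\lambda(x_0)\le0$. Then $\eta_\lambda\le1/2$ on a ball of radius $h=c\lambda^\delta$ about $x_0$. By Lemma 2(ii), this ball contains a ball of radius $c'h$ on which $u\ge c'h^k$. Hence (2.6) gives $\Delta(\lambda)/\lambda\ge c''h^{k+\tau}$. If $\eta_\lambda(x_0)>0$, use the side on which $u$ is negative. □

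Let $\mathcal W_m$ be the event that every point of $X$ lies within $m^{-1/(2\tau)}$ of $\mathbf x$, and that

$$\Big|\frac1m\sum_{i=1}^my_i^jf(x_i)-\int y^jf(x)\,d\rho\Big|\le C_*\sqrt{\frac{\log m}m}\,\|f\|_{C^n}\tag{3.1}$$

for all smooth $f$ and $j=0,1$.

**Lemma 4.** *For a suitable $C_*$ and all large $m$, the event $\mathcal W_m$ has probability at least $1-m^{-2}$.*

*Proof.* Cover $X$ by $O(m^{n/(2\tau)})$ balls of radius $\frac12m^{-1/(2\tau)}$ centered in $X$. Each ball misses the sample with probability at most $e^{-c\sqrt m}$.

For (3.1), point evaluations on the Sobolev space $H^n(\operatorname{int}X)$ have uniformly bounded representers $R_x$. Independent centered vectors of norm at most $B$ in a separable Hilbert space have an average of norm at least $t$ with probability at most $2e^{-mt^2/(2B^2)}$ [11]. Apply this to the centered versions of $R_{x_i}$ and $y_iR_{x_i}$, and use $\|f\|_{H^n}\le C\|f\|_{C^n}$. □

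The next proposition controls the hypothesis error by the defect, which may be much smaller than $\lambda$. This is what makes exponents above $1$ accessible.

**Proposition 2.** *Let $0<\epsilon<1$ and $a\ge1$. For large $m$, on $\mathcal W_m$, and for all $m^{-a}\le\lambda\le1$,*

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_2^2\le C\big(m^{\epsilon-1}+m^{-1/(4\tau)}\Delta(\lambda)\big).$$

*Proof. Sample error.* Write $f_{\mathbf z,\lambda}=K\mu_{\mathbf z}$, where $\mu_{\mathbf z}=\sum\alpha_j\delta_{x_j}$. This measure minimizes the empirical error plus $\lambda\|\mu\|$ among measures on $\mathbf x$, and $\|\mu_{\mathbf z}\|\le M^2/\lambda$.

Put $\varphi=f_{\mathbf z,\lambda}-f^{\mathbf x}$. The difference between the losses of these two functions is $\varphi^2+2f^{\mathbf x}\varphi-2y\varphi$. By (2.4), the minimality of $\mu_{\mathbf z}$, and (3.1),

$$\|\varphi\|_2^2\le J(\mu_{\mathbf z})-J(\mu^{\mathbf x})\le C\sqrt{\frac{\log m}m}\,\|\varphi\|_{C^n}\big(\|\varphi\|_{C^n}+\|f^{\mathbf x}\|_{C^n}+1\big).$$

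Let $Z=\|\varphi\|_2+1/m$. Lemma 1 with $\nu=\rho_X$ and $T=m$ gives $\|\varphi\|_{C^n}\le Cm^{\epsilon/6}Z$ and $\|f^{\mathbf x}\|_{C^n}\le Cm^{\epsilon/6}$. Therefore $Z^2\le Cm^{(\epsilon-1)/2}Z(Z+1)$. For large $m$ this implies $Z^2\le Cm^{\epsilon-1}$.

*Hypothesis error.* Let $e=\max\{\|\eta^{\mathbf x}\|_\infty-1,0\}$. By Proposition 1,

$$\begin{aligned}\|f_\lambda-f^{\mathbf x}\|_2^2&=\frac\lambda2\langle w^{\mathbf x}-w_\lambda,\ f_\lambda-f^{\mathbf x}\rangle\\&=\frac\lambda2\Big(\int\eta^{\mathbf x}d\mu_\lambda-\|\mu_\lambda\|+\int\eta_\lambda\,d\mu^{\mathbf x}-\|\mu^{\mathbf x}\|\Big)\le\frac{\lambda Ae}2.\end{aligned}\tag{3.2}$$

We claim that

$$\|\nabla\eta^{\mathbf x}\|_\infty\le Cm^{1/(4\tau)}\big(\Delta(\lambda)/\lambda+e+1/m\big).\tag{3.3}$$

Suppose first that $u\ge0$. Since $J(\mu^{\mathbf x})\ge J(\mu_\lambda)$, identity (2.5) gives $\int u(1-\eta^{\mathbf x})\,d\rho_X\le\Delta(\lambda)/\lambda$. Also $|1-\eta^{\mathbf x}|\le1-\eta^{\mathbf x}+2e$. Thus

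$$\|1-\eta^{\mathbf x}\|_{L^1(u\rho_X)}\le\Delta(\lambda)/\lambda+2Ae,$$

and Lemma 1 yields (3.3). If $u$ changes sign, Lemma 1 gives $\|\nabla\eta^{\mathbf x}\|_\infty\le Cm^{1/(8\tau)}(1+e)$. Lemma 3(i) and $\lambda\ge m^{-a}$ give $1\le Cm^{1/(8\tau)}\Delta(\lambda)/\lambda$. So (3.3) holds in this case too.

Because $|\eta^{\mathbf x}|\le1$ on $\mathbf x$, we have $e\le m^{-1/(2\tau)}\|\nabla\eta^{\mathbf x}\|_\infty$. Insert (3.3) and absorb the term containing $e$. For large $m$ this gives $e\le Cm^{-1/(4\tau)}(\Delta(\lambda)/\lambda+1/m)$, and (3.2) completes the proof. □

## 4 Lower Bounds in a Weak Form

In this section we find the best power of $\lambda$ that bounds the bias from above. This gives lower bounds along a sequence.

The equivalence between power bounds on the bias and on the defect is known in abstract regularization theory; see Miller [12, Theorem 3]. We include the form that we need.

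**Lemma 5.** *The function $\mathcal B$ is nondecreasing, and $\Delta(\lambda)=\lambda\int_0^\lambda\mathcal B(t)\,t^{-2}dt$.*

*Proof.* The function

$$F(\theta)=\min_\mu\big\{\theta\|K\mu-f_\rho\|_2^2+\|\mu\|\big\}=A-\theta\Delta(1/\theta)$$

is concave, and $\mathcal B(1/\theta)$ is a supergradient at $\theta$. This proves monotonicity. The formula follows by integration once we know that $F(\theta)\to A$ as $\theta\to\infty$.

As $\lambda\to0$ we have $\|\mu_\lambda\|\le A$ and $\mathcal B(\lambda)\to0$. Since $\rho_X$ has full support, each weak* limit point $\mu$ of $\mu_\lambda$ satisfies $K\mu=L_Ku$ on $X$. Universality gives $\mu=u\rho_X$. Hence $\liminf\|\mu_\lambda\|\ge A$, while $\|\mu_\lambda\|\le F(1/\lambda)\le A$. □

When $u\ge0$, the function $\mathbf 1$ is a subgradient of the total variation at $u\rho_X$. So $r$ describes a fractional source condition on a subgradient, of the kind used by Grasmair [13] for penalties on Hilbert spaces. Here smoothness of the kernel makes this condition both necessary and sufficient, up to the endpoint.

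**Proposition 3.** *For every $\epsilon>0$, as $\lambda\to0$, we have $\Delta(\lambda)=O(\lambda^{\gamma-\epsilon})$, whereas $\mathcal B(\lambda)$ is not $O(\lambda^{\gamma+\epsilon})$.*

*Proof.* If $u$ changes sign, use $\Delta(\lambda)\le A\lambda$ and Lemmas 3(i) and 5. From now on let $u\ge0$, and let $E_\delta$ be the spectral projection of $L_K$ for $[-\delta,\delta]$. By (2.6),

$$\Delta(\lambda)+\mathcal B(\lambda)\le\lambda\,\nu_\lambda(X).\tag{4.1}$$

The upper bound is trivial if $r=0$. Otherwise take $0<r'<r$ and $0<\delta\le1$, and put $w=L_K^{-1}(I-E_\delta)\mathbf 1$. Then $\|w\|_2\le C\delta^{r'-1}$ and $\|1-L_Kw\|_2\le C\delta^{r'}$. Lemma 1 with $T=1/\delta$ gives $\|1-L_Kw\|_\infty\le C\delta^{r'-\epsilon}$. By (2.7),

$$\nu_\lambda(X)\le\|w\|_2\sqrt{\mathcal B(\lambda)}+2A\|1-L_Kw\|_\infty.$$

So (4.1) implies $\Delta(\lambda)\le C(\lambda^2\delta^{2r'-2}+\lambda\delta^{r'-\epsilon})$. The choice $\delta=\lambda^{1/(2-r')}$ gives $\Delta(\lambda)\le C\lambda^{2/(2-r')-\epsilon}$. Since $r'<r$ and $\epsilon$ are arbitrary, the first claim follows.

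Conversely, suppose $\mathcal B(\lambda)=O(\lambda^{\gamma'})$ with $\gamma<\gamma'<3$. Lemma 5 gives $\Delta(\lambda)=O(\lambda^{\gamma'})$. By Lemma 3(ii) and (2.7), for every $\epsilon>0$,

$$\|1-\eta_\lambda\|_\infty\le C\lambda^{\gamma'-1-\epsilon},\qquad \|w_\lambda\|_2\le C\lambda^{\gamma'/2-1}.$$

As $L_Kw_\lambda\to\mathbf 1$, we must have $\gamma'\le2$. Taking $\lambda=\delta^{2/\gamma'}$, we find

$$\|E_\delta\mathbf 1\|_2\le\|1-\eta_\lambda\|_2+\delta\|w_\lambda\|_2\le C\delta^{2-2/\gamma'-2\epsilon}.$$

Summation over dyadic spectral intervals shows that $\mathbf 1\in\operatorname{Range}|L_K|^{r'}$ whenever $0<r'<2-2/\gamma'$. Hence $\gamma\ge\gamma'$, a contradiction. □

*Proof of Theorem 2.* Fix $0<\delta<\min\{\epsilon/2,\,1/(8a\tau)\}$. By Propositions 2 and 3, for large $m$, on $\mathcal W_m$, and for $m^{-a}\le\lambda\le1$,

$$\|f_{\mathbf z,\lambda}-f_\lambda\|_2^2\le Cm^{\delta-1}+Cm^{-1/(4\tau)}\lambda^{\gamma-\delta}\le Cm^{\delta-1}+\tfrac14\lambda^{\gamma+\delta}.$$

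Together with $\mathcal B(\lambda)\le C\lambda^{\gamma-\delta}$, this proves the upper bound in (1.2). We also have $\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\ge\frac12\mathcal B(\lambda)-\|f_{\mathbf z,\lambda}-f_\lambda\|_2^2$. So, for $\lambda_0$ small and $m^{-a}\le\lambda\le\lambda_0$,

$$\mathcal B(\lambda)\ge\lambda^{\gamma+\delta}\quad\Longrightarrow\quad\|f_{\mathbf z,\lambda}-f_\rho\|_2^2\ge\lambda^{\gamma+\epsilon}-m^{\epsilon-1}.\tag{4.2}$$

The premise holds at $\lambda=m^{-\vartheta}$ for infinitely many $m$. Otherwise monotonicity would give $\mathcal B(\lambda)=O(\lambda^{\gamma+\delta})$, contrary to Proposition 3. By the Borel–Cantelli lemma, almost surely $\mathcal W_m$ occurs for all large $m$. Since $\gamma\vartheta<1$, letting $\epsilon\to0$ proves (2.2). □

**Remark 1.** The sequence in (2.2) need not converge. Fix a sign-changing affine function $u$ and $0<\vartheta<1$. Let $K(x,x')=\sum_{j\ge0}c_j(x\cdot x')^j$ with $0<c_j\le1/j!$, which is smooth and universal, and let $f_\rho=L_Ku$.

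If $K$ is replaced by a partial sum, the functions $K\mu$ form a finite-dimensional space, normed by the least total variation of a representing measure. Minimality and equivalence of norms then give $\mathcal B\le C\lambda\sqrt{\mathcal B}$, so $\mathcal B(\lambda)=O(\lambda^2)$. Thus, after choosing $c_0,\dots,c_j$, we can pick $m_j>m_{j-1}$ such that $\mathcal B(\lambda)<\lambda^{3/2}$ at $\lambda=m_j^{-\vartheta}$.

By (2.4), $f_\lambda$ depends continuously on $K$ in the uniform norm. So this inequality survives if the later coefficients are small enough. Along $(m_j)$, Proposition 2 then gives a learning exponent strictly larger than $\vartheta$.

## 5 Strong Bounds for the Gaussian Kernel

Remark 1 shows that a lower bound for all small $\lambda$ must use the structure of the kernel. Let $K$ be Gaussian. After a dilation we may assume $\sigma=1$, so that

$$K(x,x')=G(x)G(x')e^{x\cdot x'},\qquad G(x)=e^{-|x|^2/2}.$$

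This factorization was used in [14] to describe the Gaussian reproducing kernel Hilbert space and to show that it contains no nonzero constant.

Let $\Pi_d$ denote the polynomials of degree at most $d$. We use three classical inequalities on the convex body $X$, for $P\in\Pi_d$ and smooth $f$:

- Markov's inequality [15]: $\|\nabla P\|_\infty\le Cd^2\|P\|_\infty$.
- Bernstein's inequality: $|\nabla P|\le C_Ud\|P\|_\infty$ on each compact $U\subset\operatorname{int}X$.
- Jackson's inequality [16]: $\inf_{Q\in\Pi_d}\|f-Q\|_\infty\le C_sd^{-s}\|f\|_{C^s}$.

The next lemma is proved in the appendix.

**Lemma 6.** *The Gaussian kernel is universal, and there is $C$ such that the following hold for all $d\ge2$.*

*(i) For each $w\in L^2_{\rho_X}$ there is $P\in\Pi_d$ with $\|L_Kw-GP\|_{C^1}\le C^dd^{-d}\|w\|_2$.*

*(ii) If $P\in\Pi_j$ with $j\le d$, and $\nu$ is a signed measure on $X$, then*

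$$\Big|\int GP\,d\nu\Big|\le C^d\,j!\,\|P\|_\infty\big(\|K\nu\|_2+d^{-d}\|\nu\|\big).$$

*(iii) Every $P\in\Pi_d$ satisfies $\|1-GP\|_\infty\ge C^{-d}d^{-d/2}$. The polynomial $P=\sum_{2j\le d}|x|^{2j}/(2^jj!)$ satisfies $\|1-GP\|_\infty\le C^dd^{-d/2}$.*

The relevant degrees are proportional to

$$N=\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$

Indeed, if $d=\beta N+O(1)$ with $\beta>0$ fixed, then as $\lambda\to0$,

$$C^d=\lambda^{o(1)},\qquad d^d=\lambda^{-\beta+o(1)},\qquad d!=\lambda^{-\beta+o(1)}.\tag{5.1}$$

**Proposition 4.** *If $K$ is Gaussian and $u\ge0$, then $\mathcal B(\lambda)=\lambda^{4/3+o(1)}$.*

*Proof.* Approximate $1$ by $GP$ as in Lemma 6(iii), and apply Lemma 6(ii) to each term of $P$. Since $(2j)!/j!\le d^{d/2}$ when $2j\le d$, we obtain from (2.7)

$$|\nu_\lambda(X)|\le C^d\big(d^{d/2}\sqrt{\mathcal B(\lambda)}+d^{-d/2}\big).$$

Take $d=\lfloor2N/3\rfloor$. By (4.1) and (5.1),

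$$\Delta(\lambda)+\mathcal B(\lambda)\le\lambda^{2/3+o(1)}\sqrt{\mathcal B(\lambda)}+\lambda^{4/3+o(1)}.$$

Hence $\mathcal B(\lambda)\le\Delta(\lambda)\le\lambda^{4/3+o(1)}$.

Lemma 3(ii) now gives $\|1-\eta_\lambda\|_\infty\le\lambda^{1/3+o(1)}$. Fix $0<\beta<2/3$ and take $d=\lfloor\beta N\rfloor$. Parts (i) and (iii) of Lemma 6 imply

$$\lambda^{\beta/2+o(1)}\le\lambda^{1/3+o(1)}+\lambda^{\beta+o(1)}\|w_\lambda\|_2.$$

The first term on the right is of smaller order than the left side. Therefore $\|w_\lambda\|_2\ge\lambda^{-\beta/2+o(1)}$, and (2.7) gives $\mathcal B(\lambda)\ge\lambda^{2-\beta+o(1)}$. Let $\beta$ increase to $2/3$. □

For a sign change we use a variation of the domain, in the manner of Pohozaev's identity. The gradient of $\eta_\lambda$ vanishes at interior points of the support of $\mu_\lambda$. If the bias were too small, this would force $\eta_\lambda$ to approximate $\operatorname{sgn}u$ as well near the sign change as away from it, on average. Bernstein's inequality rules that out.

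**Proposition 5.** *If $K$ is Gaussian, $\rho_X$ has a positive smooth density and $u$ changes sign, then $\mathcal B(\lambda)=\lambda^{1+o(1)}$.*

*Proof.* We know that $\mathcal B(\lambda)\le A\lambda$. If the claim fails, there are $0<\delta<1/10$ and a sequence $\lambda\to0$ along which

$$\sqrt{\mathcal B(\lambda)}\le\lambda^{1/2+3\delta}.\tag{5.2}$$

We work along this sequence and write $\eta=\eta_\lambda$ and $\nu=\nu_\lambda$. Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$. Any positive power of $\lambda$ is negligible. Call a family of smooth functions $\varphi=\varphi_\lambda$ *mild* if there are $p$ and $\theta<1$ such that $\|\varphi\|_{C^s}\le C_sN^{p+\theta s}$ for every $s$.

*Step 1. We have $|\nabla\eta|\le C_UN$ on each compact $U\subset\operatorname{int}X$. For mild $\varphi$, the integrals $\int\varphi\,d\nu$ and $\int\varphi\,\partial_i\eta\,d\nu$ are negligible.*

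By (2.7) and (5.2), $\|w_\lambda\|_2\le2\lambda^{-1/2+3\delta}$. Lemma 6(i) provides $P\in\Pi_{\lfloor N/2\rfloor}$ with $\|\eta-GP\|_{C^1}\le\lambda^{3\delta+o(1)}$. In particular $\|P\|_\infty\le C$, and Bernstein's inequality gives the gradient bound. Moreover $\partial_i(GP)=GP_i$, where $P_i=\partial_iP-x_iP$ has degree at most $N/2+1$ and $\|P_i\|_\infty\le CN^2$.

Let $R$ be a polynomial of degree at most $(1/2+\delta)N+1$ with $\|R\|_\infty\le N^{O(1)}$. Lemma 6(ii) with $d=\lfloor N\rfloor$ gives

$$\Big|\int GR\,d\nu\Big|\le\lambda^{-1/2-\delta+o(1)}\big(\lambda^{1/2+3\delta}+\lambda^{1+o(1)}\big),$$

which is negligible. By Jackson's inequality, a mild $\varphi$ is at negligible uniform distance from some $Q\in\Pi_{\lfloor\delta N\rfloor}$. The choice $R=QP_i$ handles $\int\varphi\,\partial_i\eta\,d\nu$. For $\int\varphi\,d\nu$, let $R$ be the corresponding approximation of the mild function $\varphi/G$.

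*Step 2. We have $\int(|u|-u\eta)\,d\rho_X\le CN^{-1/2}$.*

The function $\zeta=\tanh(\sqrt N\,u)$ is mild. It satisfies $|\zeta|\le1$ and $|u|-u\zeta\le CN^{-1/2}$. By (2.6) and Step 1,

$$\int(|u|-u\eta)\,d\rho_X\le A-\|\mu_\lambda\|\le A-\int\zeta\,d\mu_\lambda=\int(|u|-u\zeta)\,d\rho_X+\int\zeta\,d\nu\le CN^{-1/2}.$$

*Step 3. A test vector field.*

Use the coordinates of Lemma 2(ii) on a small closed box in $\operatorname{int}X$, with $|t|\le2t_0$. There $u\,d\rho_X=t^k\tilde v(t,\xi)\,dt\,d\xi$, where $\tilde v$ is smooth and positive. Let $\chi(\xi)\ge0$ be smooth, supported inside the cross-section of the box, and of integral one. If $n=1$, omit $\xi$ and $\chi$.

Choose smooth even functions $\omega_1,\omega_2$ that behave as follows on $[0,\infty)$:

- $\omega_1$ is nondecreasing, equals $t^{k+1}$ on $[0,1/2]$, and equals $1$ on $[1,\infty)$.
- $\omega_2$ is nonincreasing, equals $1$ on $[0,t_0/2]$, and vanishes on $[t_0,\infty)$.

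Set

$$\ell=N^{-1+\frac1{4(k+1)}},\qquad W(t)=\omega_1(t/\ell)\,\omega_2(t),\qquad V=\frac{W(t)\chi(\xi)}{t^k\tilde v(t,\xi)}\,\frac\partial{\partial t},$$

and extend $V$ by zero. Since $k+1$ is even, $\omega_1(t)/t^k$ is smooth, and all its derivatives are bounded. So the Cartesian components of $V$ are mild.

By Proposition 1, $|\eta|$ attains its maximum value $1$ at each point of the support of $\mu_\lambda$. Hence $\nabla\eta=0$ at those points that are interior to $X$, and $\int V\cdot\nabla\eta\,d\mu_\lambda=0$. Step 1 shows that

$$I:=\int(V\cdot\nabla\eta)\,u\,d\rho_X=-\iint W'(t)\chi(\xi)\,\eta\,dt\,d\xi$$

is negligible.

*Step 4. A lower bound for $I$.*

Put $\psi=1-\eta\operatorname{sgn}t\ge0$. Since $\int W'(t)\operatorname{sgn}t\,dt=-2W(0)=0$, we have, once $\ell<t_0/2$,

$$I=\iint_{|t|\le\ell}|W'|\,\chi\,\psi\,dt\,d\xi-\iint_{t_0/2\le|t|\le t_0}|W'|\,\chi\,\psi\,dt\,d\xi.$$

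On the second region, $|W'|\chi$ is bounded and the density of $|u|\rho_X$ is bounded below. By Step 2, the second integral is at most $CN^{-1/2}$.

For each $\xi$, one of the two one-sided limits of $\psi$ at $t=0$ is at least $1$. By the gradient bound in Step 1, $\psi\ge1/2$ on an interval of length $c/N$ adjoining $0$ on that side. For large $N$, the integral of $|W'|$ over this interval is $(c/(N\ell))^{k+1}=c^{k+1}N^{-1/4}$. Therefore

$$I\ge\tfrac12c^{k+1}N^{-1/4}-CN^{-1/2}.$$

This contradicts Step 3. □

*Proof of Theorem 1.* The marginal satisfies condition $L_n$, and $K$ is universal. The function $u=L_Kg$ is real analytic on $\mathbb R^n$ and not identically zero, so $f_\rho$ is admissible.

Propositions 4 and 5 give $\mathcal B(\lambda)=\lambda^{\gamma+o(1)}$, with $\gamma$ as in Theorem 1. By Proposition 3, this value agrees with (2.1). Theorem 2 supplies the upper bound in (1.2). The premise of (4.2) holds for all small $\lambda$, which supplies the lower bound. □

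**Remark 2.** The Gaussian kernel thus has $r=1/2$. To obtain other values, orthonormalize the functions $Gx^\alpha$ in $L^2_{\rho_X}$ in order of increasing degree, and call the results $\phi_\alpha$. For $\beta\ge1/2$ put

$$K(x,x')=\sum_\alpha(|\alpha|!)^{-\beta}\phi_\alpha(x)\phi_\alpha(x').$$

This kernel is smooth by (6.2) below, and universal because the $\phi_\alpha$ span a dense subspace of $C(X)$. Lemma 6(iii) gives $|\langle\mathbf 1,\phi_\alpha\rangle|\le(|\alpha|!)^{-1/2+o(1)}$. Since $\|\phi_\alpha\|_\infty\le C^{|\alpha|+1}$, its lower bound shows that $1/2$ cannot be replaced by a larger number. Hence $r=1/(2\beta)$. For $u\ge0$, the exponent $\gamma=4\beta/(4\beta-1)$ runs through $(1,2]$.

## 6 Appendix

Here we prove Lemmas 1, 2 and 6. For $x\in X$ and $0<h\le1$, convexity gives $X_{x,h}:=x+h(X-x)\subset X$. For polynomials $P$ of a fixed degree, rescaling and equivalence of norms give

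$$h^{|\alpha|}|\partial^\alpha P(x)|\le C\sup_{X_{x,h}}|P|,\tag{6.1}$$

with $C$ independent of $x$ and $h$.

*Proof of Lemma 1.* Let $s>n$. Applying (6.1) to the Taylor polynomials of $f$ of degree $s-1$ yields

$$\|f\|_{C^j}\le Ch^{-j}\big(\|f\|_\infty+h^s\|f\|_{C^s}\big),\qquad j<s.$$

Suppose $\|f\|_\infty>h^s\|f\|_{C^s}$. The case $j=1$ then shows that $|f|\ge\|f\|_\infty/2$ at all points of $X$ within distance $ch$ of a maximum point of $|f|$. So $\|f\|_\infty\le Ch^{-\kappa}\|f\|_{L^1(\nu)}$. Whether or not the supposition holds, we conclude that

$$\|f\|_{C^n}\le C\big(h^{-n-\kappa}\|f\|_{L^1(\nu)}+h^{s-n}\|f\|_{C^s}\big).$$

Take $h=T^{-\epsilon/(n+\kappa)}$ and $s$ large. □

*Proof of Lemma 2.* (i) By compactness there are $k\ge1$ and $c>0$ such that, at each point of $X$, some derivative of $u$ of order between $0$ and $k$ has modulus at least $c$. Apply (6.1) to the Taylor polynomial of degree $k$ at $x$. Its remainder on $X_{x,h}$ is $O(h^{k+1})$. For small $h$ we thus find $x'\in X_{x,h}$ with $|u(x')|\ge c'h^k$.

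Since $u$ is Lipschitz, $|u|\ge c'h^k/2$ at all points of $X$ within distance $c''h^k$ of $x'$. These points lie within $Ch$ of $x$. So $\kappa=k(1+\tau)$ works.

(ii) Let $F_\pm$ be the closures of $\{x\in X:\pm u(x)>0\}$. The zero set of $u$ has empty interior, so $F_+\cup F_-=X$. Both sets meet the connected set $\operatorname{int}X$. Hence $\Gamma=F_+\cap F_-\cap\operatorname{int}X$ is nonempty.

Choose $x_0\in\Gamma$ at which the order $k\ge1$ of the zero of $u$ is least. Some derivative $t=\partial^\alpha u$ of order $k-1$ has nonzero gradient at $x_0$, and $t$ vanishes on $\Gamma$. Use $t$ as the first coordinate on a small box about $x_0$.

Each of the half boxes $\{t>0\}$ and $\{t<0\}$ is connected and misses $\Gamma$. So it lies in one of $F_\pm$ and misses the other. Since $u$ takes both signs near $x_0$, the two halves lie in different sets. It follows that the part of $\{t=0\}$ in the box is contained in $\Gamma$, and $u$ vanishes there to order at least $k$.

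Taylor's formula gives $u=t^kv$ with $v$ smooth and $v(x_0)\neq0$. The sign change forces $k$ to be odd. Shrink the box, and replace $t$ by $-t$ if necessary. □

*Proof of Lemma 6.* We first note that, for $P=\sum p_\alpha x^\alpha\in\Pi_d$,

$$\sum|p_\alpha|\le C^d\|P\|_2.\tag{6.2}$$

Indeed, Markov's inequality and condition $L_\tau$ give $\|P\|_\infty\le Cd^\tau\|P\|_2$. Bernstein's growth estimate, applied in each variable on a cube inside $X$, bounds $P$ on the complex unit polydisc by $C^d\|P\|_\infty$. Cauchy's estimates then give (6.2).

For a signed measure $\nu$ on $X$, write $K\nu=GF$, where

$$F(x)=\int e^{x\cdot x'}G(x')\,d\nu(x')=\sum_\alpha\frac{b_\alpha}{\alpha!}x^\alpha,\qquad b_\alpha=\int x^\alpha G\,d\nu.$$

If $K\nu=0$ on $X$, all $b_\alpha$ vanish, and so $\nu=0$. This proves universality.

Let $F_d$ be the part of $F$ of degree at most $d$. The tail of the exponential series gives $\|F-F_d\|_{C^1}\le C^dd^{-d}\|\nu\|$. With $\nu=w\rho_X$, this proves (i). Applying (6.2) to $F_d$ gives

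$$|b_\alpha|\le C^d\alpha!\,\big(\|K\nu\|_2+d^{-d}\|\nu\|\big),\qquad|\alpha|\le d.$$

Since $\alpha!\le j!$ for $|\alpha|\le j$, another application of (6.2), now to $P$, proves (ii).

The upper bound in (iii) is the tail estimate for the series of $e^{|x|^2/2}$. For the lower bound, take a segment in $X$ of length $l>0$. In a suitable arclength parameter, $1/G=c_0e^{t^2/2}$ on this segment, with $c_0\ge1$. The derivative of order $2j$ of this function is everywhere at least $(2j)!/(2^jj!)$.

Take $j=\lfloor d/2\rfloor+1$. The difference operator of order $2j$ and step $l/(2j)$ annihilates $\Pi_d$. Therefore

$$4^j\|1/G-P\|_\infty\ge\Big(\frac l{2j}\Big)^{2j}\frac{(2j)!}{2^jj!}\ge C^{-d}d^{-d/2}.$$

As $G$ is bounded below on $X$, part (iii) follows. □
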